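\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1:}}
\allowdisplaybreaks
\begin{document}

\title{ZoSC: Minimax-optimal Federated Fine-tuning under Heterogeneous VRAM and Bandwidth via Zeroth-order Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated fine-tuning of large language models (LLMs) is limited by the video random-access memory (VRAM) of the clients and by their links to the server.
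Zeroth-order optimization, block activation, checkpointing, and offloading all trade these resources for time.
We determine the best possible trade-off, over all randomized algorithms, for smooth nonconvex stochastic training of a high-dimensional chain of $M$ black-box blocks.
Suppose that each of $N$ clients can store $\lambda$ activations and download one in the time of $W$ block calls, and let $\rho$ be the least $r$ with $\binom{\lambda+r-1}{\lambda}\geq\min\{M,W\}$.
If the gradient noise has $\alpha$-th moment at most $\sigma^\alpha$, where $1<\alpha\leq2$, the minimax time to reach gradient norm $\epsilon$ is of order
\[
\frac{L\Delta}{\epsilon^2}M\Big[\rho\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)+\frac1N\Big(\frac{\sigma}{\epsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big],
\]
where $L$ is the smoothness and $\Delta$ is the initial gap.
We also obtain the minimax time for clients with unequal VRAM and bandwidth.
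For $\alpha=2$, no algorithm avoids the factor $\rho$.
For $\alpha<2$, checkpointed stochastic gradient descent is suboptimal, and VRAM disappears from the leading term.
The optimum is attained by ZoSC, in which each client uses zeroth-order probes to choose one sample out of $\rho$ for backpropagation.
\end{abstract}

\section{Introduction}
Federated fine-tuning adapts a large language model (LLM) to data that remain with the clients.
Backpropagation (BP) visits the blocks of the model in reverse order and needs the forward activation at each of them.
These activations often exceed the video random-access memory (VRAM) of a client.

Two families of methods address this limitation.
Zeroth-order methods replace BP with forward passes \cite{mezo}, and shared random seeds reduce their messages to scalars \cite{fedkseed}.
Meng, Tang, and Wong \cite{zorba} proposed ZorBA, which also lets each client activate only as many blocks as its VRAM permits.
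They identified a trade-off between VRAM and convergence, and traced a Pareto front by optimizing an upper bound for their algorithm.
The second family keeps BP and recomputes or offloads activations.
Optimal schedules are known for recomputation \cite{griewank,revolve} and have been studied together with offloading \cite{aupy,beaumont}.
Panchal \emph{et al.} \cite{panchal} compared the two families through upper bounds and experiments, which favored checkpointed BP.

These results do not tell us how fast a given set of clients can train.
A checkpointing schedule is optimal only among schedules that move whole activations in order to compute one gradient.
A training algorithm may also compress activations, reuse stale information, probe samples by finite differences, or receive coded hints from the server.
On the other hand, lower bounds for nonconvex optimization count complete gradients \cite{carmon,arjevani,heavy} or complete function values \cite{xia}, or take the time per gradient of each worker as given \cite{tyurin}.
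They involve neither depth nor memory.

This leads to the question studied here: \textit{What is the least time in which any algorithm can fine-tune a deep model, given the VRAM and bandwidth of each client?}
An answer has to settle three issues.
(i) \textit{Can the cost of limited VRAM be amortized over samples, rounds, or clients?}
(ii) \textit{How much VRAM can communication replace?}
(iii) \textit{Do zeroth-order evaluations have a role in an optimal algorithm when BP is available?}
Our contributions are as follows:
\begin{itemize}
\item We propose ZoSC, which combines zeroth-order screening with checkpointing.
Finite differences decide which samples deserve a backward pass.
Its convergence bound has no residual bias term.

\item We prove a matching lower bound for heterogeneous clients.
It covers all randomized algorithms, with arbitrary encodings of memory and messages, free reuse of samples, and a server with unlimited memory.
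To our knowledge, no previous lower bound for federated stochastic optimization accounts for activation memory and bandwidth.

\item We show that the trade-off depends on the tail of the gradient noise.
Under bounded variance, the cost of recomputation multiplies the entire running time.
Under heavy-tailed noise, which has been observed in attention models \cite{heavy}, it affects only lower-order terms.
In that case, neither forward passes alone nor BP on every sample is optimal.

\item Under bounded variance, we solve the VRAM allocation problem up to a constant factor.
\end{itemize}

We build on several known ideas.
Sampling by gradient norm appears in \cite{zhao,kathar}, estimating such norms by random directional derivatives in \cite{bu}, and normalized steps for heavy-tailed noise in \cite{hubler}.
Our hard function starts from the chain of \cite{carmon} and the Bernoulli noise and smooth progress indicator of \cite{arjevani}.
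It is split between the two ends of a path, as in \cite{scaman}.
A gate that hides the next link until a direction has been estimated also occurs in \cite{xia}.
The passage from bits of memory to stored labels follows \cite{dnw}.

Section \ref{sec:zosc} describes the model and ZoSC.
Section \ref{sec:theory} states the matching bounds.
Section \ref{sec:alloc} treats VRAM allocation, and Section \ref{sec:comp} compares ZoSC with the two existing families.
Section \ref{sec:concl} concludes.
The Appendix contains the full proofs of Theorems \ref{th:up} and \ref{th:low}.

\textit{Notations}: Vectors and matrices are in boldface, $\nrm{\cdot}$ is the Euclidean or operator norm, and $\mathbf{1}\{\cdot\}$ is an indicator.
The constants $C,c>0$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend at most on the noise exponent $\alpha$ and may change from line to line.

\section{ZoSC}
\label{sec:zosc}
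The system consists of a server and clients $n=1,\ldots,N$.
The trainable parameters $\vv w\in\R^d$ start at $\vv 0$.
The model is a chain of $M\geq4$ differentiable blocks.
On a sample (or mini-batch) $\xi$, it computes
\begin{equation}
\vv h_0=\vv 0,\qquad \vv h_m=\phi_m(\vv h_{m-1},\vv w;\xi),\quad 1\leq m\leq M.
\end{equation}
Here $\vv h_1,\ldots,\vv h_{M-1}\in\R^D$ are the activations, and the scalar $\vv h_M$ is the loss $F(\vv w;\xi)$.
Frozen pretrained weights are part of the maps $\phi_m$.
Each client owns a private stream of independent samples from a common distribution.
The objective is $f(\vv w)=\E F(\vv w;\xi)$, and the server must output $\hat{\vv w}$ with $\E\nrm{\nabla f(\hat{\vv w})}\leq\epsilon$.

\head{Block Calls}
Time is divided into $T$ slots.
In slot $t$, each client may call one block on any of its first $t$ samples, at arbitrary real arguments.
It receives the exact value of the block, one Jacobian-vector product, and one vector-Jacobian product (VJP), for vectors of its choice.
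The server calls no blocks.

\head{VRAM Usage and Communication Model}
Between slots, client $n$ keeps a state of $\psi_{\max,n}$ bits.
In each slot, it sends $\beta_n$ bits to the server and receives $\beta_n$ bits.
Its call is any function of its state.
Its outgoing message and next state are any functions of the state, the answer, and the incoming message.
All these functions may depend on $t$ and on an unlimited supply of shared random seeds.
The server has unlimited memory.
Any such protocol is an \emph{algorithm}.
This definition includes zeroth-order optimization with block activation, as well as BP with checkpointing, compression, and offloading.

\head{Rounded Passes}
A $q$-bit format consists of the multiples $js$, $-2^{q-1}\leq j<2^{q-1}$, of a known step $s$, which may differ between kinds of quantities.
The rounded forward pass rounds each activation and the loss to $q_1$ bits per coordinate, and returns $\hat F(\vv w;\xi)$.
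Rounded BP then takes the VJPs of blocks $M,\ldots,1$ at these activations, rounding each to $q_2$ bits per coordinate.
It returns the sum $\hat{\vv g}(\vv w;\xi)$ of their $\vv w$-components.
One activation occupies $\psi=Dq_1$ bits, and client $n$ needs $W_n=\psi/\beta_n$ slots to download it.
For integers $\lambda,r\geq1$, let
\begin{align}
A(\lambda,r)&=\tbinom{\lambda+r-1}{\lambda},\nonumber\\
\rho(\lambda,x)&=\min\{r\geq1:A(\lambda,r)\geq x\}.
\end{align}
For a client with $\lambda_n\geq1$ activation buffers, we define
\begin{equation}
\rho_n=\rho(\lambda_n,\min\{M,W_n\}),\qquad \tau_n=M\rho_n.
\end{equation}
We will see that BP takes $O(\tau_n)$ slots.
In contrast, a forward pass takes $M$ slots and only one buffer.

\head{Zeroth-order Screening}
ZoSC uses the noise parameters $\sigma$ and $\alpha$ of Assumption \ref{as:noise}.
At the start of a round, the server broadcasts $\vv w$.
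A client with the least $\tau_n$ runs rounded BP on a fresh sample, and the result $\vv g_0$ is broadcast.
Client $n$ then performs $J_n$ \emph{jobs}, each on $\rho_n$ fresh samples.
For each sample, the seeds provide an independent vector $\vv v$, uniform on the sphere of radius $\sqrt d$.
Two forward passes give
\begin{align}
\delta&=\big(\hat F(\vv w+\mu\vv v;\xi)-\hat F(\vv w;\xi)\big)/\mu,\label{eq:fd}\\
Y&=\max\big\{1,\ (|\delta-\ip{\vv g_0}{\vv v}|+\epsilon)^\alpha/\sigma^\alpha\big\}.
\end{align}
The sample is \emph{marked} with probability $\min\{1,Y/\rho_n\}$.
If $k\geq1$ samples of the job are marked, the client picks one of them uniformly, by reservoir sampling, and runs rounded BP on it.
It uploads $\hat{\vv g}$, $k$, the position of that sample in the job, and its two losses.

\head{Fine-tuning Process}
Let $\Pi(Y)=\sum_nJ_n\min\{\rho_n,Y\}$ and $\pi_0=\Pr(|v_1|\geq1/2)$.
For a sample with $\vv x=\hat{\vv g}-\vv g_0$, let
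\begin{equation}
\label{eq:weight}
\vv s=\frac{\mathbf 1\{\nrm{\vv x}\leq\gamma,\ |\ip{\vv x}{\vv v}|\geq\nrm{\vv x}/2\}}{\pi_0\,\Pi(Y)}\,\vv x,
\end{equation}
where $\gamma$ is a truncation level.
The server forms $\vv g=\vv g_0+\sum k\vv s$, summing over the uploads.
It rounds each coordinate of $\vv g/\nrm{\vv g}$ toward zero to a multiple of $1/(9\sqrt d)$, obtaining $\vv u$ (with $\vv u=\vv 0$ if $\vv g=\vv 0$).
It then sets $\vv w\leftarrow\vv w-\eta\vv u$.
The output is the starting point of a uniformly random round.

\section{Theoretical Analysis of ZoSC}
\label{sec:theory}
We use two standard assumptions and a third one on the number formats.

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(\vv 0)-\inf f\leq\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
For a given $\alpha\in(1,2]$ and all $\vv w$, we have $\E\nabla F(\vv w;\xi)=\nabla f(\vv w)$ and $\E\nrm{\nabla F(\vv w;\xi)-\nabla f(\vv w)}^\alpha\leq\sigma^\alpha$.
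\end{assumption}

\begin{assumption}\label{as:prec}
The working precision is adequate.
That is, for a known $\mu>0$, all $\xi$, $\nrm{\vv w}\leq4\Delta/\epsilon$, and $\nrm{\vv v}=\sqrt d$, we have $\nrm{\hat{\vv g}-\nabla F}\leq\epsilon/30$ and $|\delta-\ip{\hat{\vv g}}{\vv v}|\leq\epsilon$, with $\delta$ as in (\ref{eq:fd}).
\end{assumption}

We take $\sigma\geq\epsilon$.
For smaller noise, including none, the bounds hold with $\sigma$ replaced by $\epsilon$.
Let $p_0=(\epsilon/\sigma)^{\alpha/(\alpha-1)}$, and define
\begin{align}
\Gamma(t,p)&=\sum_{n=1}^N\Big\lfloor\frac{t}{\tau_n}\Big\rfloor\min\{1,p\rho_n\},\\
t^\star&=\min\Big\{t:\Gamma(t,p)\geq\frac{\sigma^2}{\epsilon^2}p^{2-\frac2\alpha}\ \ \forall p\in[p_0,1]\Big\}.\label{eq:tstar}
\end{align}
If a fraction $p$ of the samples is informative, $\Gamma(t,p)$ is roughly the number of informative samples that the clients can find and backpropagate in time $t$.
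We need two elementary lemmas.

\begin{lemma}\label{le:binom}
$A(\lambda,2r)\geq(\lambda+1)A(\lambda,r)$.
In particular, $\rho(\lambda,4x)\leq4\rho(\lambda,x)$.
\end{lemma}
\begin{proof}
The ratio is $\prod_{j=0}^{\lambda-1}\frac{2r+j}{r+j}\geq\prod_{j=0}^{\lambda-1}\frac{2+j}{1+j}=\lambda+1$.
\end{proof}

\begin{lemma}[Binomial checkpointing \cite{griewank}, with offloading]\label{le:bp}
Client $n$ can perform rounded BP in $O(\tau_n)$ slots while storing at most $\lambda_n$ activations.
\end{lemma}
\begin{proof}
We claim that a segment of at most $A(\lambda,r)$ blocks can be reversed with $\lambda$ buffers and at most $r$ calls per block, if its input is fetched for each call of its first block.
For $r=1$, there is one block.
For $\lambda=1$, there are at most $r$ blocks, and we run forward from the input once for each.
Otherwise, use $A(\lambda,r)=A(\lambda,r-1)+A(\lambda-1,r)$.
Run through the first $A(\lambda,r-1)$ blocks and keep their output in one buffer.
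Reverse the remaining blocks, if any, with $\lambda-1$ buffers, and then reverse the first part with $r-1$ calls per block.

Let $\ell=\min\{M,\lceil W_n\rceil\}\leq A(\lambda_n,\rho_n)$.
If $\ell=M$, we are done.
Otherwise, cut the chain into $\lceil M/\ell\rceil$ segments of at most $\ell$ blocks and upload their inputs during one forward pass.
Each segment then needs at most $\rho_n\ell$ calls and $\rho_n$ downloads of $\ell$ slots each.
\end{proof}

\begin{theorem}[Convergence time of ZoSC]\label{th:up}
Let $L\Delta\geq\epsilon^2$, $q_2\geq\log_2(dML\Delta/\epsilon^2)$, $\beta_n\geq(dq_2+q_1)/M$, and
\[
\psi_{\max,n}\geq\lambda_n\psi+Dq_2+C(dq_2+q_1).
\]
Under Assumptions \ref{as:smooth}--\ref{as:prec}, with the parameters given in the Appendix, ZoSC achieves $\E\nrm{\nabla f(\hat{\vv w})}\leq\epsilon$ in
$T\leq C(L\Delta/\epsilon^2)\,t^\star$ slots.
\end{theorem}
\begin{proof}[Sketch of proof]
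Screening $\rho_n$ samples costs about as much as one backward pass.
The weights (\ref{eq:weight}) make $\vv g$ unbiased up to truncation and rounding.
Samples with $\nrm{\vv x}\approx\sigma p^{-1/\alpha}$ are controlled by the constraint for $p$ in (\ref{eq:tstar}), and the moment bound sums over all scales without loss.
\end{proof}

\begin{theorem}[Lower bound for all algorithms]\label{th:low}
Let $L\Delta/\epsilon^2\geq C$, $d\geq(NML\Delta/(\epsilon^2p_0))^C$, $D\geq Cd\max_n\lambda_n$, $q_1\geq q_2\geq C\log d$, and
\[
\psi_{\max,n}\leq(\lambda_n+\tfrac12)\psi.
\]
There are format steps and a value of $\mu$ for which the following holds.
Every algorithm that achieves $\E\nrm{\nabla f(\hat{\vv w})}\leq\epsilon$ on all instances satisfying Assumptions \ref{as:smooth}--\ref{as:prec} needs
$T\geq c(L\Delta/\epsilon^2)\,t^\star$ slots, even with unlimited uplinks.
\end{theorem}
\begin{proof}[Sketch of proof]
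The loss hides $\Theta(L\Delta/\epsilon^2)$ directions that must be found in order.
The last block of a sample reveals the current direction only with probability $p$, and only with added isotropic noise.
The isotropic noise is essential, since screening would otherwise find a single sample that suffices.
Random rotations in the middle blocks force each noisy copy to be carried back through the blocks in reverse order.
A block responds only to a random key contained in its input, and a counting argument shows that a client can recall at most $\lambda_n$ keys in any short window.
A combinatorial bound then charges $\Omega(\tau_n)$ slots to each copy.
\end{proof}

The hypotheses of the two theorems are compatible, for example when $q_1\geq4q_2$ and $\psi_{\max,n}=\lfloor(\lambda_n+\frac12)\psi\rfloor$.
When both hold, the minimax time is
\begin{equation}
\label{eq:minimax}
T^\star=\Theta\big((L\Delta/\epsilon^2)\,t^\star\big).
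\end{equation}
For other capacities, or for $q_1=q_2$, the two theorems apply with values of $\lambda_n$ that differ by at most two.

\begin{corollary}[Identical clients]\label{co:same}
If (\ref{eq:minimax}) applies and $\rho_n=\rho$ for all $n$, then
\[
T^\star=\Theta\Big(\frac{L\Delta}{\epsilon^2}M\Big[\rho\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)+\frac1N\Big(\frac\sigma\epsilon\Big)^{\frac{\alpha}{\alpha-1}}\Big]\Big).
\]
\end{corollary}
\begin{proof}
The constraint in (\ref{eq:tstar}) becomes $N\lfloor t/(M\rho)\rfloor\geq(\sigma/\epsilon)^2\max\{p^{2-2/\alpha},p^{1-2/\alpha}/\rho\}$.
The first term is largest at $p=1$ and the second at $p=p_0$.
Hence $t^\star=M\rho\lceil\max\{\sigma^2/\epsilon^2,1/(p_0\rho)\}/N\rceil$.
\end{proof}

These bounds answer the three questions of the introduction.

\begin{observation}
For $\alpha=2$, the cost of limited VRAM cannot be amortized.
The factor $\rho$ multiplies the whole running time.
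For $M=24$ and $W_n\geq M$, it equals $24$, $7$, $5$, and $4$ for $\lambda_n=1$, $2$, $3$, and $4$.
\end{observation}

\begin{observation}
Communication replaces the depth $M$ by $\min\{M,W_n\}$ inside $\rho_n$, and no coding at the server gains more than a further constant factor.
\end{observation}

\begin{observation}
For $\alpha<2$ and small $\epsilon$, we have $1/p_0\geq M(N+\sigma^2/\epsilon^2)$.
With zeroth-order screening, clients with one activation buffer are then as fast, up to a constant, as clients that store every activation.
\end{observation}

\begin{remark}
The lower bound is a worst-case statement about black-box blocks, in high dimension and with activations larger than the trainable parameters.
It does not cover methods that exploit a particular architecture or the low effective rank condition of \cite{mezo,zorba}.
It applies to any larger class that allows non-identical client data, whereas Theorem \ref{th:up} is proved for a common distribution.
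\end{remark}

\section{Problem Formulation and Optimal VRAM Allocation}
\label{sec:alloc}
By (\ref{eq:minimax}), the allocation problem raised in \cite{zorba} can be posed for the minimax time itself.
Let $\alpha=2$, and let all clients have the same $x=\min\{M,W_n\}\geq2$.
Given $V$ activation buffers in total, we choose the participating clients and their $\lambda_n$ to solve
\begin{equation}
\mathcal P:\qquad \text{minimize }\ t^\star\quad\text{subject to }\ \textstyle\sum_n\lambda_n\leq V.
\end{equation}

\begin{theorem}[Pareto front]
Let $\lambda=\lceil\log_2x\rceil$ and $\lambda\leq V\leq\lambda\min\{N,\sigma^2/\epsilon^2\}$.
The value of $\mathcal P$ is $\Theta(\sigma^2M\log^2x/(\epsilon^2V))$.
This order is attained by giving $\lambda$ buffers to each of $\lfloor V/\lambda\rfloor$ clients.
\end{theorem}
\begin{proof}
Vandermonde's identity gives $A(\lambda_n,r)\leq\sum_j(\lambda_nr)^j/(j!)^2\leq e^{2\sqrt{\lambda_nr}}$, so $\lambda_n\rho_n\geq(\ln x)^2/4$.
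This is analogous to the bound for hash chains in \cite{cj}.
Taking $p=1$ in (\ref{eq:tstar}) yields $\sigma^2/\epsilon^2\leq\sum_nt^\star/\tau_n\leq4Vt^\star/(M\ln^2x)$.
Conversely, $\binom{2\lambda}{\lambda}\geq x$ gives $\rho_n\leq\lambda+1$ for the stated allocation.
The formula for $t^\star$ in the proof of Corollary \ref{co:same} completes the argument.
\end{proof}

\section{Performance Comparison}
\label{sec:comp}
We compare ZoSC analytically with the two families discussed in the introduction.

\begin{proposition}[Neither ingredient suffices]\label{pr:sep}
Consider the setting of Theorem \ref{th:low} with $\tau_n=\tau=M\rho$ for all $n$.

(a) An algorithm that uses no VJP needs $T\geq c\sqrt d\,/\big(N(L\Delta/\epsilon^2)^{3/2}\big)$.

(b) An algorithm whose clients each work on at most $2+t/\tau$ samples in any $t$ consecutive slots needs $T\geq c(L\Delta/\epsilon^2)M\rho/(Np_0)$.
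\end{proposition}

The proof is in the Appendix.
The time of ZoSC does not depend on $d$, so by (a) its advantage over forward-only methods is unbounded.
Part (b) covers any method that processes samples one at a time and spends $\tau$ slots of checkpointed BP on each, such as clipped or normalized stochastic gradient descent.
For $\alpha<2$ and small $\epsilon$, ZoSC is faster than all of them by a factor of order $\rho$, which can be as large as $M$.

\section{Conclusion}
\label{sec:concl}
We determined the minimax time of federated fine-tuning for black-box chains as a function of the VRAM and bandwidth of every client.
Under bounded variance, the recomputation cost of checkpointing is unavoidable.
Under heavy-tailed noise, zeroth-order screening removes it from the leading term.
The corresponding trade-offs under low effective rank and under non-identical client data remain open.

\clearpage
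\onecolumn
\appendix
\section*{Proof of Theorem 1}
We run $\lceil8L\Delta/\epsilon^2\rceil$ rounds with
\[
\eta=\epsilon/(2L),\qquad \gamma=J'\sigma p_0^{-1/\alpha},\qquad J_n=J\lfloor t^\star/\tau_n\rfloor,
\]
where the integers $J'\geq2$ and $J$ depend only on $\alpha$ and are chosen below.
Since $\nrm{\vv u}\leq1$, every round starts at a point of norm at most $4\Delta/\epsilon$, where Assumption \ref{as:prec} applies.

\head{Resources}
Each coordinate of $\vv w$ is $\eta/(9\sqrt d)$ times an integer of size $O(\sqrt dL\Delta/\epsilon^2)$.
Each coordinate of $\vv g_0$ or $\hat{\vv g}$ is a sum of $M$ numbers of $q_2$ bits.
These vectors, a constant number of losses, and the counters of a job therefore occupy $O(dq_2+q_1)$ bits, and can be transmitted in $O(M)$ slots.
The vector propagated backward occupies $Dq_2$ bits, and $\vv v$ is regenerated from the seeds.
By Lemma \ref{le:bp}, a job uses $\lambda_n$ buffers and $O(\tau_n)$ slots.
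Since $t^\star\geq\min_n\tau_n\geq M$, a round takes $O(t^\star)$ slots.

\head{Mean of the estimate}
Fix $\vv w$.
By Markov's inequality, $\nrm{\vv g_0-\nabla f(\vv w)}\leq20\sigma+\epsilon/30$ with probability at least $0.95$.
Condition on such a $\vv g_0$.
Define $\vv x$, $Y$, and $\vv s$ for every screened sample, whether or not it is backpropagated.
These triples are independent and identically distributed.
Minkowski's inequality gives $\E\nrm{\vv x}^\alpha\leq(22\sigma)^\alpha$.
By Assumption \ref{as:prec},
\begin{equation}
\label{eq:probe}
|\ip{\vv x}{\vv v}|\leq|\delta-\ip{\vv g_0}{\vv v}|+\epsilon\leq|\ip{\vv x}{\vv v}|+2\epsilon.
\end{equation}
As $\E_{\vv v}\ip{\vv x}{\vv v}^2=\nrm{\vv x}^2$ and $\alpha\leq2$, we obtain $\E Y\leq1+24^2$.
Also, $\E v_1^2=1$ and $\E v_1^4\leq3$, so $\pi_0\geq3/16$ by the Paley--Zygmund inequality.

Averaged over the uniform pick, the contribution $k\vv s$ of a job is the sum of $\vv s$ over its marked samples.
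Since $\sum_nJ_n\rho_n\min\{1,Y/\rho_n\}=\Pi(Y)$, rotational symmetry of $\vv v$ gives
\[
\E\vv g-\vv g_0=\E[\Pi(Y)\vv s]=\E[\vv x\mathbf 1\{\nrm{\vv x}\leq\gamma\}].
\]
Hence
\[
\nrm{\E\vv g-\nabla f(\vv w)}\leq\frac{\epsilon}{30}+\frac{(22\sigma)^\alpha}{\gamma^{\alpha-1}}=\frac{\epsilon}{30}+\frac{22^\alpha\epsilon}{(J')^{\alpha-1}}\leq\frac{\epsilon}{15}
\]
for $J'$ large enough.

\head{Variance of the estimate}
The jobs are independent.
Averaged over the pick, $\nrm{k\vv s}^2$ equals $k$ times the sum of $\nrm{\vv s}^2$ over the marked samples.
Given one sample and its mark, the expected number of other marked samples in its job is at most $\E Y$.
Therefore
\[
\E\nrm{\vv g-\E\vv g}^2\leq(1+\E Y)\,\E[\Pi(Y)\nrm{\vv s}^2].
\]
Suppose that $\vv s\neq\vv 0$.
Let $a$ be the point of $[\sigma,\sigma p_0^{-1/\alpha}]$ nearest to $\nrm{\vv x}/2$, and let $p=(\sigma/a)^\alpha\in[p_0,1]$.
The indicator in (\ref{eq:weight}) gives $\nrm{\vv x}\leq J'a$.
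Together with (\ref{eq:probe}), it also gives $Y\geq1/p$.
By (\ref{eq:tstar}),
\[
\Pi(Y)\geq\Pi(1/p)=\frac{J\,\Gamma(t^\star,p)}{p}\geq\frac{J\sigma^2p^{1-2/\alpha}}{\epsilon^2}=\frac{Ja^2p}{\epsilon^2}.
\]
Thus $\Pi(Y)\nrm{\vv s}^2=\nrm{\vv x}^2/(\pi_0^2\Pi(Y))\leq(J'\epsilon)^2Y/(\pi_0^2J)$, and the variance is $O(\epsilon^2/J)$.
For $J$ large enough, Chebyshev's inequality gives $\nrm{\vv g-\E\vv g}\leq\epsilon/30$ with probability at least $0.95$.
Removing the conditioning, $\nrm{\vv g-\nabla f(\vv w)}\leq\epsilon/10$ with probability at least $0.9$.

\head{Descent}
We have $\ip{\vv u}{\vv g}\geq\frac89\nrm{\vv g}$.
On the above event, $\ip{\vv u}{\nabla f}\geq\frac89\nrm{\nabla f}-\epsilon/5$, and otherwise $\ip{\vv u}{\nabla f}\geq-\nrm{\nabla f}$.
Hence $\E\ip{\vv u}{\nabla f}\geq0.7\nrm{\nabla f}-0.2\epsilon$.
Summing $f(\vv w-\eta\vv u)\leq f(\vv w)-\eta\ip{\vv u}{\nabla f}+L\eta^2/2$ over the rounds yields
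\[
0.7\,\E\nrm{\nabla f(\hat{\vv w})}\leq0.2\epsilon+\frac{L\eta}{2}+\frac{\epsilon^2}{8L\eta}=0.7\epsilon.
\]
This proves Theorem \ref{th:up}.\hfill$\square$

\section*{Proof of Theorem 2}
\head{Step 1. The hard function}
Fix an integer $K\geq1$ and numbers $p\in(0,1]$ and $B\geq0$.
Let $\vv a_0,\vv b_1,\vv a_1,\ldots,\vv b_K,\vv a_K$ be distinct standard basis vectors of $\R^d$.
For $\vv z\in\R^d$, write $x_i=\ip{\vv a_i}{\vv z}$ and $y_i=\ip{\vv b_i}{\vv z}$.
Let $\Psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
Let $\Phi(t)=4\arctan t+2\pi$, which is positive, bounded, and increasing, with $\Phi'\geq2$ on $[-1,1]$.
For $1\leq i\leq K$, define
\[
\theta_i=\Psi(x_{i-1})\Big[1-\Psi\Big(\sum_{j\geq i}\Psi(2x_j)^2\Big)\Big],\qquad
\nu_i=\Big(\nrm{\vv z}^2-\sum_{j<i}x_j^2-\sum_{j\leq i}y_j^2\Big)^{1/2},\qquad
\omega=1-\Psi\Big(\frac{\nrm{\vv z}}{2R}\Big).
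\]
A sample $\xi$ contains independent Bernoulli$(p)$ bits $\zeta_{\xi,i}$ and independent vectors $\vv n_{\xi,i}$, uniform on the unit sphere orthogonal to all $\vv a_j$ and $\vv b_j$.
Put $\tilde{\vv b}_{\xi,i}=\vv b_i+\sqrt B\,\vv n_{\xi,i}$ and
\begin{align*}
G^{\rm in}(\vv z)&=\omega\Big[\Phi(x_0)+\sum_{i=1}^K\big(\Psi(x_{i-1})-\theta_i\Psi(\nu_i/C_0)\big)\Psi(y_i)\Phi(x_i)\Big],\\
G^{\rm out}_\xi(\vv z)&=\omega\sum_{i=1}^K\Big[\big(\Psi(x_{i-1})-\theta_i\big)\Phi(y_i)+\frac{\zeta_{\xi,i}}{p}\,\theta_i\,\Phi(\ip{\tilde{\vv b}_{\xi,i}}{\vv z})\Big].
\end{align*}
Let $H_\xi=\frac12\nrm{\vv z}^2-G^{\rm in}-G^{\rm out}_\xi$ and $H=\E H_\xi$.

\begin{lemma}\label{le:hard}
There are absolute constants $C_0,C_1\geq1$ and a radius $R=\Theta(\sqrt K)$ such that, if $d\geq C_1K(1+B)$:

(i) $\nabla H$ is $C_1$-Lipschitz, and $H(\vv 0)-\inf H\leq C_1K$;

(ii) $\nrm{\nabla H(\vv z)}\geq1/2$ whenever $\nrm{\vv z}\geq R$ or $x_K<1$;

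(iii) $(\E\nrm{\nabla H_\xi-\nabla H}^\alpha)^{1/\alpha}\leq C_1(1+\sqrt B)p^{1/\alpha-1}$, and the left side is zero if $p=1$ and $B=0$.
\end{lemma}
\begin{proof}
If $\theta_i\neq0$, then $x_{i-1}>1/2$ and $x_j<1/2$ for all $j\geq i$.
Thus at most one $\theta_i$ is nonzero at any point.
Where $\theta_i=0$, its derivatives also vanish, because all derivatives of $\Psi$ vanish wherever $\Psi\in\{0,1\}$.
The sum $\Sigma=\sum_{j\geq i}\Psi(2x_j)^2$ has gradient of norm $O(\sqrt\Sigma)$ and a bounded diagonal Hessian, and $\Psi$ is constant beyond $1$.
Hence the gradient and Hessian of $\theta_i$ are $O(1)$.
The same holds for $\Psi(\nu_i/C_0)$, uniformly in $C_0\geq1$, since $\nu_i$ is the norm of a projection of $\vv z$ and only $\nu_i\geq1/2$ matters.

We can write $H=\frac12\nrm{\vv z}^2-\omega(G-Q+\sum_i\theta_i\Upsilon_i)$, where
\begin{gather*}
G=\Phi(x_0)+\sum_i\Psi(x_{i-1})\big[\Phi(y_i)+\Psi(y_i)\Phi(x_i)\big],\qquad
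Q=\sum_i\theta_i\Psi(\nu_i/C_0)\Psi(y_i)\Phi(x_i),\\
\Upsilon_i=\E\Phi(\ip{\tilde{\vv b}_{\xi,i}}{\vv z})-\Phi(y_i).
\end{gather*}
For every unit vector $\vv u$, we have $\E\ip{\vv n_{\xi,i}}{\vv u}^2\leq2/d$.
Differentiating along $\vv u$ shows that, on $\nrm{\vv z}\leq2R$, the value and gradient of $\Upsilon_i$ are $O(R\sqrt{B/d})$ and its Hessian is $O(1+B/d)$.
Once $R/\sqrt K$ is fixed, a large $C_1$ therefore makes the value and gradient of $\sum_i\theta_i\Upsilon_i$ at most $1/2$ there.
The function $G$ has value $O(K)$, gradient $O(\sqrt K)$, and a banded Hessian of norm $O(1)$.
The value, gradient, and Hessian of $Q$ are $O(1)$.
The gradient and Hessian of $\omega$ are $O(1/R)$ and $O(1/R^2)$.
For $R\geq\sqrt K$, the product rule gives (i).
It also gives $\nrm{\nabla H(\vv z)-\vv z}=O(\sqrt K)$ with a constant independent of $R$.
Taking $R/\sqrt K$ large proves (ii) for $\nrm{\vv z}\geq R$.

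For $\nrm{\vv z}<R$ and $x_K<1$, it suffices to show that $H_0=\frac12\nrm{\vv z}^2-G+Q$ has gradient norm at least $1$.
Suppose first that $\theta_i\neq0$ and $\nu_i>C_0/2$ for some $i$.
The terms of $G$ with index above $i$ vanish near $\vv z$.
Project $\nabla H_0$ onto the orthogonal complement of $\vv a_0,\ldots,\vv a_{i-1},\vv b_1,\ldots,\vv b_i$.
The quadratic term contributes a vector of norm $\nu_i$.
The other contributions come only from $Q$ and the $i$-th term of $G$, and are $O(1)$ uniformly in $C_0$.
A large $C_0$ settles this case.
If there is no such $i$, then $\nabla Q(\vv z)=\vv 0$.
Let $t$ be the first of $x_0,y_1,x_1,\ldots,x_K$ that is below $1$.
All factors in $G$ are nonnegative and nondecreasing, and the coefficient of $\Phi(t)$ is $1$.
Hence $\partial H_0/\partial t\leq t-\Phi'(t)\leq-1$.

For (iii), the only random part of $\nabla H_\xi(\vv z)$ is $-(\zeta_{\xi,i}/p)\nabla[\omega\theta_i\Phi(\ip{\tilde{\vv b}_{\xi,i}}{\vv z})]$ for the single $i$, if any, with $\theta_i\neq0$.
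Its norm is $O(1+\sqrt B)\,\zeta_{\xi,i}/p$.
\end{proof}

\head{Step 2. Parameters and blocks}
Rescaling $\vv w$, the loss, and the format steps, we may assume $L=C_1$ and $\epsilon=1/5$.
Let $K=\lfloor\Delta/C_1\rfloor=\Theta(L\Delta/\epsilon^2)$.
By the minimality of $t^\star$, there is $p_1\in[p_0,1]$ with $\Gamma(t^\star/2,p_1)<s^2$, where $s=(\sigma/\epsilon)p_1^{1-1/\alpha}\in[1,\sigma/\epsilon]$.
Let $C_2=10C_1$ and $C_3=C_2^{\alpha/(\alpha-1)}$.
If $C_3p_1\leq1$, take $p=C_3p_1$ and $B=s^2$.
Otherwise take $p=1$, with $B=(\sigma/(C_2\epsilon))^2$ if this number is at least $1$ and $B=0$ if not.
In each case, Lemma \ref{le:hard}(iii) bounds the noise by $\sigma$.
Moreover, $p_0\leq p\leq C_3p_1$, $B\leq1/p_0$, and $1+B\geq cs^2$.
Consequently,
\begin{equation}
\label{eq:choice}
\Gamma(t^\star/2,p)\leq C(1+B).
\end{equation}
We may assume $T\leq Kt^\star$.
Since $\tau_1\leq M^2$, we have $t^\star\leq M^2\lceil1/p_0\rceil$.
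The hypothesis on $d$ thus lets us take $d\geq C_1K(1+B)$ and $d\geq CK^3(NT)^2$.

Write an activation as $(\vv k,\vv u,o)\in\R^{D-d-1}\times\R^d\times\R$, and let each $q$-bit format have step $2^{-\lfloor q/2\rfloor}$.
Let $\mathcal C\subset\R^{D-d-1}$ be the set of representable \emph{keys}, so $|\mathcal C|=2^{\psi-(d+1)q_1}$.
Let $\chi$ be a smooth function that equals $1$ near $\vv 0$ and is supported inside the open cube $\mathcal O$ centered at $\vv 0$ whose side is one activation step.
Each sample also contains independent uniform keys $\vv c_1,\ldots,\vv c_{M-1}\in\mathcal C$ and independent Haar orthogonal $d\times d$ matrices $\vv U_2,\ldots,\vv U_{M-1}$.
One further Haar matrix $\vv U_1=\vv U$ is common to all samples and indexes the instance.
The blocks are
\begin{align*}
\phi_1&=\big(\vv c_1,\ \vv w,\ \tfrac12\nrm{\vv w}^2-G^{\rm in}(\vv U^\intercal\vv w)\big),\\
\phi_m&=\chi(\vv k-\vv c_{m-1})\,\big(\vv c_m,\ \vv U_m\vv U_{m-1}^\intercal\vv u,\ o\big),\qquad 2\leq m\leq M-1,\\
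\phi_M&=\chi(\vv k-\vv c_{M-1})\,\big(o-G^{\rm out}_\xi(\vv U_{M-1}^\intercal\vv u)\big).
\end{align*}
Then $F(\vv w;\xi)=H_\xi(\vv U^\intercal\vv w)$, so Assumptions \ref{as:smooth} and \ref{as:noise} hold.

We next check Assumption \ref{as:prec}.
Rounding preserves the keys, so along the rounded passes every gate $\chi$ has value $1$ and derivative $\vv 0$.
The middle blocks then act as isometries on $(\vv u,o)$, and their rounding errors simply add.
For $\nrm{\vv w}\leq4\Delta/\epsilon+1$, all quantities other than keys, including the first two derivatives of $G^{\rm in}$ and $G^{\rm out}_\xi$, are at most $d^{O(1)}$.
For $q_2\geq C\log d$, nothing overflows, and the errors of $\hat F$ and $\hat{\vv g}$ are at most $d^{O(1)}2^{-q_2/2}$.
By Taylor's theorem, $|\delta-\ip{\hat{\vv g}}{\vv v}|\leq d^{O(1)}(\mu+2^{-q_2/2}/\mu)$.
Taking $\mu=2^{-q_2/4}$ gives Assumption \ref{as:prec}.

\head{Step 3. Stages}
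A call to block $m$ is \emph{valid} if $m=1$ or $\vv k-\vv c_{m-1}\in\mathcal O$.
All other calls return zero.
Order the calls by slot and then by client, and divide them into stages $i=1,\ldots,K$ as follows.
At the start of a stage, every sample receives the itinerary
\[
\underbrace{2,3,\ldots,M-1}_{\text{outward trip}},\ \underbrace{M-1,M-2,\ldots,2}_{\text{return trip}}.
\]
A valid call to the next block on the itinerary of a sample is a \emph{step}, and crosses off that entry.
A sample is \emph{opened} when its outward trip is complete.
It is \emph{delivered} in stage $i$ when its return trip is complete and $\zeta_{\xi,i}=1$.
The stage ends once $B_0=1+\lfloor c_0B\rfloor$ samples are delivered, where $c_0=(4+8C_0)^{-2}$.
This is only bookkeeping and does not restrict the algorithm.

\head{Step 4. Return trips are slow}
Let $\ell_n=\lceil\min\{M,W_n\}/4\rceil$.
Within a sequence of calls, key $j$ of a sample is \emph{recalled} if there is a valid call to block $j+1$ of that sample with no earlier valid call to its block $j$.

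\begin{lemma}\label{le:mem}
With probability at least $0.9$, the following event $\mathcal E_1$ holds: no client $n$ recalls more than $\lambda_n$ keys within any interval of at most $\ell_n$ slots.
\end{lemma}
\begin{proof}
Condition on everything except the keys.
Fix a client, a starting slot, a value of its state, and values of the next $\ell_n-1$ incoming messages.
These messages contain at most $\psi/4$ bits.
Run the client from these fixed values for $\ell_n$ calls, or until slot $T$.
This run depends on the keys only through its own answers.
After a valid call to block $m$, reveal the keys $\vv c_{m-1}$ and $\vv c_m$ of that sample, where they exist; they determine the answer.
An invalid call excludes at most one value of one key.
Given the past, each unrevealed key is thus uniform on at least $|\mathcal C|-M\geq|\mathcal C|/2$ values, and a call recalls a new key with probability at most $2/|\mathcal C|$.
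The run therefore recalls more than $\lambda_n$ keys with probability at most $(2M/|\mathcal C|)^{\lambda_n+1}$.

The actual calls coincide with one of these runs.
A union bound over the slots, states, and messages bounds the failure probability for client $n$ by
\[
T\,2^{(\lambda_n+3/4)\psi}(2M/|\mathcal C|)^{\lambda_n+1}
=T\,2^{-\psi/4+(\lambda_n+1)((d+1)q_1+\log_2(2M))}\leq T\,2^{-\psi/8}\leq\frac{1}{10N},
\]
where we used $D\geq Cd\lambda_n$.
\end{proof}

\begin{lemma}\label{le:trip}
On $\mathcal E_1$, client $n$ completes at most $\lfloor512t/\tau_n\rfloor$ return trips in a stage that spans at most $t$ slots.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_n$ and $\ell=\ell_n$.
Consider a window of at most $\ell$ consecutive slots of the client within the stage, numbered $1,2,\ldots$.
A key is \emph{live} at time $s\geq0$ if it is recalled within the part of the window after $s$.
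On $\mathcal E_1$, at most $\lambda$ keys are live at any time.
Call a step \emph{deep} if it belongs to a return trip and its block index exceeds $\ell$.

\emph{Chains.}
Fix a sample with a deep step in the window.
The blocks of its deep steps form an interval $I$.
For $m\in I$, let $t(m,m)$ be the time of the deep step at block $m$, which decreases with $m$.
For $j<m$, let $t(m,j)$ be the time of the last valid call to block $j$ of this sample in the window before $t(m,j+1)$, or $0$ if there is none.
We call this sequence \emph{chain $m$}.
Since $m>\ell$, we have $t(m,1)=0$.
If $m'<m$, then $t(m',j)\geq t(m,j)$ for all $j\leq m'$, strictly for $j=m'$.
Two chains \emph{agree} at level $j$ if their times at $j$ are equal, and they then agree at all lower levels.

Chain $m$ \emph{holds} key $j$ at time $s$ if $t(m,j)\leq s<t(m,j+1)$.
In that case, key $j$ is live, and $t(m,j)$ is the last time up to $s$ of a valid call to block $j$, or $0$.
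Hence two chains that hold key $j$ at the same time agree at level $j$.
Every chain holds a key at time $0$, so at most $\lambda$ samples have deep steps in the window.

\emph{A prefix-free code.}
We split any interval $[v,u]\subseteq I$ with $v<u$ in two.
Let $l<v$ be the highest level at which chains $u$ and $v$ agree.
By monotonicity, all chains of $[v,u]$ agree at level $l$.
Those that agree with chain $u$ at level $l+1$ form an upper subinterval, labeled $+$.
The others, including $v$, form a lower subinterval, labeled $-$.
Chains from different parts disagree at every common level above $l$.
Recursive splitting of $I$ assigns a word over $\{+,-\}$ to each $m\in I$, and no word is a prefix of another.

The word of $m$ has at most $\lambda-1$ plus signs.
To see this, let $s=t(m,m)-1$, when chain $m$ holds key $m-1$.
At a split where $m$ takes the $+$ part, we have $t(v,l)=t(m,l)\leq s<t(v,v)$.
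So chain $v$ holds a key $j$ with $l\leq j<v\leq m-1$.
At a later such split, with bottom $v'$ and level $l'$, we have $l'>l$, and chain $v'$ holds a key $j'\geq l'$.
Chains $v$ and $v'$ lie in different parts of the earlier split, so $j\neq j'$.
Each plus sign thus gives a distinct live key other than key $m-1$.

The number of minus signs is at most the number of valid calls to block $m$ of the sample in the window.
Indeed, at a split where $m$ takes the $-$ part, the top chain $u$ disagrees at level $m>l$ with chain $m$ and with the top chains of all later splits.
The times $t(u,m)$ from these splits, together with $t(m,m)$, are therefore distinct, and at most one of them is $0$.

Now fix an integer $r\geq1$.
If block $m\in I$ receives fewer than $r$ valid calls, its word can be extended to a word with exactly $\lambda-1$ plus signs and $r-1$ minus signs.
Distinct blocks give distinct extensions.
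The number of such blocks is thus at most $\binom{\lambda+r-2}{\lambda-1}\leq\lambda A(\lambda,r)/r$.

\emph{Counting.}
Over all samples, at most $\ell/r$ blocks receive $r$ or more calls.
By Lemma \ref{le:binom}, the number of deep steps in the window is at most
\[
\frac{\lambda^2A(\lambda,r)+\ell}{r}\leq\frac{A(\lambda,4r)+\ell}{r}.
\]
Let $\bar\rho=\rho(\lambda,\ell)$.
If $\bar\rho\geq5$, take $r=\lfloor(\bar\rho-1)/4\rfloor\geq\bar\rho/8$, so that $A(\lambda,4r)<\ell$.
The window then has at most $16\ell/\bar\rho$ deep steps, and this bound is trivial if $\bar\rho\leq4$.
By Lemma \ref{le:binom}, $\bar\rho\geq\rho_n/4$.
If a return trip is completed, then $t\geq M-2\geq\ell$, and $2t/\ell$ windows suffice to cover the stage.
The client therefore makes at most $128t/\rho_n$ deep steps.
Each completed return trip contains $M-1-\ell\geq M/4$ of them.
\end{proof}

\head{Step 5. Every stage is necessary}
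We simulate the calls using two operations on each matrix: a \emph{pull} $\vv u\mapsto\vv U_m^\intercal\vv u$ and a \emph{push} $\vv z\mapsto\vv U_m\vv z$.
A valid call to a middle block $m$ pulls two vectors through $\vv U_{m-1}$ and pushes the results through $\vv U_m$.
For the VJP, it pulls one vector through $\vv U_m$ and pushes the result through $\vv U_{m-1}$.
A valid call to block $1$ or $M$ pulls its argument to a point $\vv z$, and pushes $\nabla G^{\rm in}(\vv z)$ or $\nabla G^{\rm out}_\xi(\vv z)$ through the same matrix.
Finally, we pull $\hat{\vv w}$ through $\vv U$.
There are at most $3NT+1$ pulls.

The \emph{known space} $E$ of a matrix is the span of its past pull results and push arguments.
Given the history, the matrices are independent, and each is uniform among the orthogonal matrices with the observed action on its known space.
This follows by induction from the invariance of Haar measure; see \cite{lu} for this way of sampling.
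A pull therefore returns a vector of $E$ plus a multiple of a uniform unit vector of $E^\perp$.
We generate the latter by projecting a fresh uniform unit vector $\vv e_j\in\R^d$ onto $E^\perp$ and normalizing, and we use separate randomness for pushes.
The simulated run has the correct law, and the $j$-th pull returns a vector of $E+\operatorname{span}\{\vv e_j\}$.
The $\vv e_j$ are independent of each other and of all keys, bits, and vectors $\vv n_{\xi,i}$.

Let $\mathcal F$ be the family of all $\vv a_i$, $\vv b_i$, $\vv n_{\xi,i}$, and $\vv e_j$, where $\xi$ ranges over the $NT$ available samples.
It has $O(KNT)$ unit vectors, and the inner product of any two has second moment at most $2/d$.
Let $\mathcal E_2$ be the event that their Gram matrix is within $\iota=\min\{\sqrt{c_0},1/(20R)\}$ of the identity in operator norm.
Markov's inequality for the squared Frobenius norm, with $d\geq CK^3(NT)^2$, gives $\Pr(\mathcal E_2)\geq0.9$.
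On $\mathcal E_2$, every $\vv z=\sum_{\vv f\in\mathcal F}\kappa_{\vv f}\vv f$ satisfies
\begin{equation}
\label{eq:gram}
\nrm{\kappa}\leq2\nrm{\vv z},\qquad|\ip{\vv f}{\vv z}-\kappa_{\vv f}|\leq2\iota\nrm{\vv z}\quad(\vv f\in\mathcal F).
\end{equation}

\begin{lemma}\label{le:prog}
On $\mathcal E_2$, if the run does not complete $K$ stages, then $\nrm{\nabla f(\hat{\vv w})}\geq1/2$.
Moreover, until the end of stage $i$, no answer depends on $\zeta_{\xi,i}$ unless $\xi$ has been opened in stage $i$.
\end{lemma}
\begin{proof}
Let $V_i$ be the span of all $\vv e_j$, of the $\vv a_j$ with $j\leq i-2$, and of the $\vv b_j$ and $\vv n_{\xi,j}$ with $j\leq i-1$.
For a set $\mathcal D$ of samples, let
\[
V_i[\mathcal D]=V_i+\operatorname{span}\big(\{\vv a_{i-1}\}\cup\{\tilde{\vv b}_{\xi,i}:\xi\in\mathcal D\}\big)\subseteq V_{i+1}.
\]
During stage $i$, let $\mathcal D$ be the set of samples delivered so far, so that $|\mathcal D|\leq c_0B$.
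We claim that the known spaces satisfy the following invariant.
\begin{enumerate}
\item For $m\geq2$, if the outward step of $\xi$ at block $m$ has not occurred, the space of its $\vv U_m$ lies in $V_i$.
\item For $m\geq2$, if $\xi$ is opened, $\zeta_{\xi,i}=1$, and its return steps at all blocks above $m$ have occurred, the space of its $\vv U_m$ lies in $V_i[\mathcal D\cup\{\xi\}]$.
\item Every other known space, including that of $\vv U$, lies in $V_i[\mathcal D]$.
\end{enumerate}
The invariant holds at the start of each stage, when all spaces lie in $V_i$.
Pulls preserve it because $\vv e_j\in V_i$.
A call to a middle block $m$ moves vectors between the spaces of $\vv U_{m-1}$ and $\vv U_m$.
If their bounds differ, this call is exactly the next step of the sample.
After the step, both have at least the larger bound; for the return step at block $2$, this is because $\xi$ joins $\mathcal D$.

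Consider now a call to an end block at the pulled point $\vv z$.
If $\nrm{\vv z}\geq2R$, then $G^{\rm in}$, $G^{\rm out}_\xi$, and their gradients vanish.
Otherwise, (\ref{eq:gram}) gives $x_j<1/4$ for all $j\geq i$.
Near $\vv z$, the terms with index above $i$ then vanish, $\theta_i=\Psi(x_{i-1})$, and no $\theta_j$ depends on $x_i,\ldots,x_K$.
The factor $\omega$ and the terms with index below $i$, including $\Phi(x_0)$, have gradients in $V_i[\varnothing]+\operatorname{span}\{\vv z\}$.
It remains to examine the $i$-th term.

In the last block, this term is $(\zeta_{\xi,i}/p)\Psi(x_{i-1})\Phi(\ip{\tilde{\vv b}_{\xi,i}}{\vv z})$.
If $\xi$ is opened, its gradient lies in the permitted space.
If $\xi$ is not opened, then $\vv z\in V_i$, so $x_{i-1}<1/4$ as well.
The term then vanishes near $\vv z$, no other term depends on $x_{i-1}$ there, and the whole gradient lies in $V_i$.
This also proves the assertion about the bits, since in earlier stages the $i$-th term vanishes.

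In the first block, the term is $\Psi(x_{i-1})(1-\Psi(\nu_i/C_0))\Psi(y_i)\Phi(x_i)$.
Its value and gradient vanish unless $y_i>1/2$ and $\nu_i<C_0$.
Suppose that both inequalities hold.
Let $\vv z'\in V_i[\mathcal D]$ be $\vv z$ with the coordinates $x_j$ and $y_j$, $j<i$, set to zero.
Then $\nrm{\vv z'}\leq y_i+\nu_i<(1+2C_0)y_i$.
In the expansion of $\vv z'$ over $\mathcal F$, the coefficient of $\vv b_i$ is zero if $\mathcal D=\varnothing$.
Otherwise, it equals $B^{-1/2}\sum_{\xi\in\mathcal D}\kappa_{\vv n_{\xi,i}}$, which is at most $\sqrt{c_0}\nrm{\kappa}$ by the Cauchy--Schwarz inequality.
By (\ref{eq:gram}), $y_i\leq2(\sqrt{c_0}+\iota)\nrm{\vv z'}\leq\nrm{\vv z'}/(1+2C_0)$, a contradiction.
This proves the invariant.

If the run ends during a stage $i\leq K$, then $\vv z=\vv U^\intercal\hat{\vv w}\in V_i[\mathcal D]$.
Hence $\nrm{\vv z}\geq2R$ or $x_K<1/4$, and Lemma \ref{le:hard}(ii) applies.
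\end{proof}

\head{Step 6. Total time}
Let $t=t^\star/(1024J)$ for an integer $J$ chosen below.
Call a stage \emph{short} if it is completed and spans at most $t$ slots.
Opening a sample takes $M-2\geq M/2$ calls, so a client opens at most $2t/M$ samples in a short stage.
Let $X_{n,i}$ be the number of samples with $\zeta_{\xi,i}=1$ among the first $\lfloor2t/M\rfloor$, or fewer, that client $n$ opens in stage $i$.
Condition on all randomness of the simulation except the bits, with $\mathcal E_2$ holding.
By Lemma \ref{le:prog}, the bit of a newly opened sample is Bernoulli$(p)$ given the past.
Hence $\E[X_{n,i}\mathbf 1\{\mathcal E_2\}]\leq2pt/M$.

On $\mathcal E_1$, Lemma \ref{le:trip} shows that a short stage $i$ has $B_0\leq\sum_n\min\{X_{n,i},\lfloor512t/\tau_n\rfloor\}$.
By Markov's inequality,
\begin{equation}
\label{eq:short}
\Pr(\text{stage $i$ is short},\mathcal E_1,\mathcal E_2)
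\leq\frac1{B_0}\sum_n\min\Big\{\frac{2pt}{M},\Big\lfloor\frac{512t}{\tau_n}\Big\rfloor\Big\}
\leq\frac{\Gamma(512t,p)}{B_0}
\leq\frac{\Gamma(t^\star/2,p)}{JB_0}.
\end{equation}
The second inequality uses $\lfloor512t/\tau_n\rfloor\rho_n\geq256t/M$ whenever the floor is positive.
The third uses $J\lfloor a\rfloor\leq\lfloor Ja\rfloor$.
By (\ref{eq:choice}) and $B_0\geq c(1+B)$, a constant $J$ makes (\ref{eq:short}) at most $1/20$.
Another application of Markov's inequality shows that, with probability at least $0.7$, both $\mathcal E_1$ and $\mathcal E_2$ hold and at most $K/2$ stages are short.

A completed stage spans $t_i\geq2$ slots, and consecutive stages share at most one slot.
On the above event, completing all $K$ stages therefore requires $T\geq\sum_i(t_i-1)\geq\sum_it_i/2\geq Kt/4$.
If $T<Kt/4$, Lemma \ref{le:prog} gives $\E\nrm{\nabla f(\hat{\vv w})}\geq0.35>\epsilon$.
This expectation includes the choice of $\vv U$, so the same inequality holds for some fixed instance.
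Since $Kt/4=\Theta((L\Delta/\epsilon^2)t^\star)$, Theorem \ref{th:low} follows.\hfill$\square$

\section*{Proof of Proposition 1}
(a) Use the above instance with $p=1$ and $B=0$.
Without VJPs, no middle block pushes a vector through $\vv U$.
On $\mathcal E_2$, the analysis of the first block in Lemma \ref{le:prog} keeps the known space of $\vv U$ inside $V_1[\varnothing]$ for the entire run.
Hence $\nrm{\nabla f(\hat{\vv w})}\geq1/2$.
The event $\mathcal E_2$ has probability at least $0.9$ whenever $d\geq CK^3(NT)^2$, which gives the claim.

(b) Choose $p$ and $B$ as in Step 2 with $p_1=p_0$, so that $p\leq C_3p_0$.
Let $t=c\tau/(Np_0)$.
We may assume $T\leq Kt$, so the requirements on $d$ still hold.
If $t<\tau/512$, Lemma \ref{le:trip} excludes short stages on $\mathcal E_1$.
Otherwise, each client opens at most $2+t/\tau\leq1025t/\tau$ samples in a short stage.
As in (\ref{eq:short}), the probability that a given stage is short and $\mathcal E_1\cap\mathcal E_2$ holds is at most $1025pNt/\tau$, which is at most $1/20$ for small $c$.
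The rest of Step 6 gives $T\geq Kt/4$.\hfill$\square$

\end{document}
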